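\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PE}{\mathcal{P}(E)}

\begin{document}
\title{A doubly logarithmic rate of convergence for polynomial nonlinear Markov chains at the ergodicity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear Markov chain is known to be ergodic if the Lipschitz constant $\lambda_k$ of its $k$-step kernel is at most its Markov--Dobrushin constant $\alpha_k>0$. It is also ergodic if $\lambda_k<\beta_k$, where $\beta_k\ge\alpha_k$ compares rows for the same measure only. We study the limiting case $\lambda_k=\beta_k$, $\alpha_k>0$, in which ergodicity can fail for smooth kernels. If the kernel is polynomial in the measure, we prove ergodicity on any state space, with a rate $(\ln\ln n)^{-\theta}$ that does not depend on the number of states. The double logarithm cannot be removed from such a uniform estimate, as a family of finite chains of any fixed degree $d\ge5$ shows. For $k=1$ and $d\ge 5$ the best exponent lies between $1/d$ and $4/(d-4)$. For affine kernels with $\lambda_1\le\beta_1$ and $\alpha_k>0$, the sharp rate is $n^{-1/(2^k-1)}$. A strong law of large numbers holds in both settings.

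\smallskip\noindent
Keywords: 60J05; nonlinear Markov chains; ergodicity; rate of convergence; lower bounds; nonexpansive maps
\end{abstract}

\section{Introduction}
\label{S:1}
This article asks how far the $k$-step ergodicity criterion of Shchegolev \cite{sh22} can be weakened, and what happens to the rate of convergence when it is. Let $Q^{(k)}_\mu$ be the $k$-step kernel of a nonlinear Markov chain with initial law $\mu$. Let $\alpha_k$, $\lambda_k$ and $\beta_k$ be the best constants such that, for all states $x,y$ and all probability measures $\mu,\nu$,
\begin{align}
\|Q^{(k)}_\mu(x,\cdot)-Q^{(k)}_\nu(y,\cdot)\|_{TV}&\le 2(1-\alpha_k),\label{alpha}\\
\|Q^{(k)}_\mu(x,\cdot)-Q^{(k)}_\nu(x,\cdot)\|_{TV}&\le \lambda_k\|\mu-\nu\|_{TV},\label{lambda}\\
\|Q^{(k)}_\mu(x,\cdot)-Q^{(k)}_\mu(y,\cdot)\|_{TV}&\le 2(1-\beta_k).\label{beta}
\end{align}
Clearly $\alpha_k\le\beta_k$. Convergence to a unique invariant measure is exponential if $\lambda_k<\alpha_k$, and has rate $O(1/n)$ if $\lambda_k=\alpha_k>0$. This is due to Butkovsky \cite{but} for $k=1$ and to Shchegolev \cite{sh21,sh22} for $k\ge2$. Hsu \cite{hsu} replaced the side condition $\lambda_1<\infty$ of \cite{sh22} by continuity. He also records the contraction estimate that gives exponential convergence whenever $\lambda_k<\beta_k$. Related criteria for stochastic tensors are given in \cite{sab,ft}.

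The method therefore ends at $\lambda_k=\beta_k$. For Lipschitz kernels this endpoint must be excluded, by the examples in \cite{but}. Those examples use truncations, whereas the example in \cite{sh22} is affine in the measure. We show that for polynomial kernels the endpoint can be included: if $\alpha_k>0$ and $\lambda_k\le\beta_k$, then the chain is ergodic. This covers chains that satisfy neither of the earlier conditions for any number of steps. The price is that the uniform rate $1/n$ becomes a negative power of $\ln\ln n$, and our main example shows that this loss is unavoidable from degree five on.

The closest work on the analytic side is that of Lins \cite{lins23,lins24} on fixed point sets of real analytic nonexpansive maps. The idea of continuing an equality in the nonexpansiveness inequality analytically appears in \cite[Lemma~2.4]{lins24}, and our Lemma~\ref{stretch} is a quantitative form of it. Those results concern maps on a whole space or an open cone. For probability measures, the continuation stops at the boundary of the simplex. Lemmas~\ref{rigid} and~\ref{reserve} are what allow us to get past this.

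Section~\ref{S:2} proves the upper estimate, and Section~\ref{S:3} gives the lower bound. Section~\ref{S:4} finds the sharp rate for affine kernels with $\lambda_1\le\beta_1$ and $\alpha_k>0$. Section~\ref{S:5} treats the law of large numbers.

\section{Rate of convergence estimate at the threshold}
\label{S:2}
Let $(E,\mathcal E)$ be any measurable space, and let $P_\mu(x,B)$, $\mu\in\PE$, be transition kernels on it. The chain $(X^\mu_n)$ has initial law $\mu_0=\mu$ and moves at time $n$ according to $P_{\mu_n}$, where $\mu_n=\mathrm{Law}(X_n^\mu)$. Put $\Phi\mu=\mu P_\mu$, so that $\mu_n=\Phi^n\mu$ and $Q^{(k)}_\mu=P_{\mu_0}\cdots P_{\mu_{k-1}}$. We write
\[
\rho(\mu,\nu)=\tfrac12\|\mu-\nu\|_{TV}=\max_{B\in\mathcal E}\,(\mu(B)-\nu(B)),
\]
and call a map \emph{nonexpansive} if it is $1$-Lipschitz for $\rho$.

The chain has \emph{degree at most $d$}, where $d\ge1$, if
\[
P_\mu(x,B)=\int_{E^d}K(x,y_1,\dots,y_d;B)\,\mu(dy_1)\cdots\mu(dy_d)
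\]
for a signed kernel $K$ of uniformly bounded total variation. For finite $E$, this means that the entries of $P_\mu$ are polynomials in $\mu$ of degree at most $d$. The map $\Phi^k$ is then a \emph{polynomial map} of degree at most $(d+1)^k$, that is, the restriction to $\PE$ of a continuous polynomial on the Banach space of finite signed measures.

From \eqref{alpha}--\eqref{beta} and the identity $\Phi^k\mu-\Phi^k\nu=(\mu-\nu)Q^{(k)}_\mu+\nu(Q^{(k)}_\mu-Q^{(k)}_\nu)$ we get the standard bounds (see \cite[Section~III-E]{hsu})
\begin{equation}
\rho(\Phi^k\mu,\Phi^k\nu)\le1-\alpha_k,\qquad
\rho(\Phi^k\mu,\Phi^k\nu)\le(1-\beta_k+\lambda_k)\,\rho(\mu,\nu).
\label{basic}
\end{equation}

\begin{theorem}[Ergodicity at the threshold]
\label{th1}
Let the chain have degree at most $d$, let $\alpha_k\ge\alpha>0$, and put $D=(d+1)^k$. There is a constant $C$, depending only on $d$, $k$ and $\alpha$, with the following properties.

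\textup{(a)} If $\lambda_k\le\beta_k$, or more generally if $\Phi^k$ is nonexpansive, then there is exactly one invariant measure $\pi$, and
\begin{equation}
\|\mu_n-\pi\|_{TV}\le \frac{C}{(\ln\ln n)^{1/(D-1)}},\qquad \mu\in\PE,\quad n\ge3.
\label{main}
\end{equation}

\textup{(b)} If $\lambda_k\le\beta_k+\varepsilon$ with $0<\varepsilon\le1/3$, then for all $\mu,\nu\in\PE$
\[
\limsup_{n\to\infty}\|\mu_n-\nu_n\|_{TV}\le \frac{C}{(\ln\ln(1/\varepsilon))^{1/(D-1)}}.
\]
In particular, this bounds the distance between any two invariant measures.
\end{theorem}

Both parts follow from a statement about pairs of measures.

\begin{theorem}
\label{th2}
Let $D\ge2$ and $0<\alpha\le 1$. Let $F:\PE\to\PE$ be a nonexpansive polynomial map of degree at most $D$ such that $\rho(F\mu,F\nu)\le1-\alpha$ for all $\mu,\nu$. Then
\[
\rho(F^n\mu,F^n\nu)\le C(D,\alpha)\,(\ln\ln n)^{-1/(D-1)},\qquad \mu,\nu\in\PE,\quad n\ge3.
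\]
\end{theorem}

Define the \emph{loss} of a pair under a nonexpansive map $H$, and the \emph{reserve} of the pair, by
\[
L_H(\mu,\nu)=\rho(\mu,\nu)-\rho(H\mu,H\nu),\qquad
\Omega(\mu,\nu)=\big((\mu-\nu)^+\wedge\nu\big)(E).
\]
We show that if a pair has small loss, then its image has a reserve. A pair with a reserve can be pulled further apart while keeping its loss small. Repeating these two steps would produce a pair at distance greater than one. The first step rests on a fact about polynomials in two variables.

\begin{lemma}
\label{rigid}
Let $T=\{(a,s):0\le a\le s\le1+\alpha/2\}$. Let $e(a,s)$ be a polynomial of degree at most $D$ such that
\begin{equation}
\partial_ae\le0\ \text{ and }\ (\partial_a+\partial_s)e\le0\ \text{ on }T,\qquad
e(0,s)\ge0\ \text{ for }0\le s\le1+\alpha/2.
\label{cone}
\end{equation}
Then the sum $\|e\|$ of the absolute values of its coefficients satisfies
\[
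\|e\|\le C_0\max\{e(0,1),-e(1,1)\},\qquad C_0=C_0(D,\alpha).
\]
\end{lemma}

\begin{proof}
The conditions \eqref{cone} define a closed cone in a finite-dimensional space. On this cone, the maximum on the right is continuous, non-negative and positively homogeneous. By compactness, it suffices to show that it vanishes only at $e=0$.

Suppose that it vanishes. Then $e(0,1)=0\le e(1,1)$. Since $e(\cdot,1)$ is non-increasing on $[0,1]$, it is identically zero. If $e\ne0$, write $e=(s-1)^lq(a,s)$ with $l\ge1$ and $q_0=q(\cdot,1)\not\equiv0$. For $0<a<1$ and $s$ on either side of $1$,
\[
0\ge(\partial_a+\partial_s)e=l(s-1)^{l-1}q_0(a)+O(|s-1|^l).
\]
Hence $l$ is odd and $q_0\le0$ on $(0,1)$. Next, $(s-1)^l\partial_aq=\partial_ae\le0$ on both sides of $s=1$. As $l$ is odd, this forces $q_0'=0$. Thus $q_0$ is a negative constant, and $e(0,s)<0$ for $s$ slightly larger than $1$. This contradicts \eqref{cone}.
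\end{proof}

\begin{lemma}
\label{reserve}
There is $c_0=c_0(D,\alpha)\in(0,1]$ such that, for $F$ as in Theorem~\ref{th2} and all $\mu,\nu$,
\[
L_F(\mu,\nu)+\Omega(F\mu,F\nu)\ge c_0\,\rho(\mu,\nu)^D.
\]
\end{lemma}

\begin{proof}
Put $p=\rho(\mu,\nu)$, $L=L_F(\mu,\nu)$ and $\Omega=\Omega(F\mu,F\nu)$. If $p>1-\alpha/2$, then $L\ge\alpha/2$. So assume $0<p\le1-\alpha/2$, which gives $1/p\ge1+\alpha/2$. Write
\begin{equation}
\mu=(1-p)\gamma+p\mu',\qquad \nu=(1-p)\gamma+p\nu',\qquad \gamma,\mu',\nu'\in\PE,\quad \mu'\perp\nu'.
\label{split}
\end{equation}
The measure $\omega=(F\mu-F\nu)^+$ has mass $p-L$. A Hahn decomposition of $\omega-F\nu$ gives a set $A$ with $\Omega=F\nu(A)+\omega(A^c)$. Therefore
\begin{equation}
F\nu(A)\le\Omega,\qquad F\mu(A)\ge\omega(A)\ge p-L-\Omega.
\label{ends}
\end{equation}
For $0\le a\le s\le1/p$, set
\[
\xi(a,s)=(1-ps)\gamma+pa\mu'+p(s-a)\nu'\in\PE,\qquad e(a,s)=F(\xi(a,s))(A)-pa.
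\]
We have $\partial_a\xi=p(\mu'-\nu')$ and $(\partial_a+\partial_s)\xi=p(\mu'-\gamma)$. Since $F$ is nonexpansive, the two derivative conditions in \eqref{cone} hold. The last condition holds because $e(0,s)$ is a probability. As $\xi(0,1)=\nu$ and $\xi(1,1)=\mu$, Lemma~\ref{rigid} and \eqref{ends} give $\|e\|\le C_0(L+\Omega)$. Finally, $\xi(0,1/p)=\nu'$ and $\xi(1/p,1/p)=\mu'$, so
\[
\alpha\le1-\big(F\mu'(A)-F\nu'(A)\big)=e(0,1/p)-e(1/p,1/p)\le2C_0p^{-D}(L+\Omega).
\]
Take $c_0=\min\{\alpha/2,\alpha/(2C_0)\}$.
\end{proof}

\begin{lemma}
\label{stretch}
Let $H:\PE\to\PE$ be a nonexpansive polynomial map of degree at most $\Delta$, where $\Delta\ge1$. For any $\mu,\nu\in\PE$ there is $\nu^*\in\PE$ with
\[
\rho(\mu,\nu^*)=\rho(\mu,\nu)+\Omega(\mu,\nu),\qquad L_H(\mu,\nu^*)\le6^\Delta L_H(\mu,\nu).
\]
\end{lemma}

\begin{proof}
We may assume $p=\rho(\mu,\nu)>0$. Put $u=(\mu-\nu)^+$, $v=(\mu-\nu)^-$ and $\sigma=u\wedge\nu$. Write $\Omega=\sigma(E)\le p$ and $L=L_H(\mu,\nu)$. For $-1\le t\le1$, let
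\[
\nu^t=\nu+t\big(\sigma-(\Omega/p)v\big).
\]
This is a probability measure, because $\sigma\le\nu$ and $v\le\nu$. In the identity
\[
\mu-\nu^t=(u-t\sigma)-(1-t\Omega/p)v
\]
the two measures on the right are non-negative and mutually singular. Hence $\rho(\mu,\nu^t)=p-t\Omega$. Also $\rho(\nu,\nu^t)=|t|\Omega$.

Choose $B$ with $H\mu(B)-H\nu(B)=p-L$, and consider the polynomial
\[
\ell(t)=p-t\Omega-\big(H\mu(B)-H\nu^t(B)\big),
\]
of degree at most $\Delta$. On $[-1,1]$ we have $\ell(t)\ge L_H(\mu,\nu^t)\ge0$. On $[0,1]$, nonexpansiveness gives
\[
\ell(t)=L+\big(H\nu^t(B)-H\nu(B)\big)-t\Omega\le L.
\]
By Chebyshev's extremal inequality, a polynomial of degree at most $\Delta$ with modulus at most $L$ on $[0,1]$ has modulus at most $T_\Delta(3)L\le6^\Delta L$ at $-1$. Here $T_\Delta$ is the Chebyshev polynomial. Take $\nu^*$ to be $\nu^t$ at $t=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
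Fix $r\in(0,1]$, and put
\[
N=\lceil6c_0^{-1}r^{1-D}\rceil,\qquad \eta=\tfrac14c_0r^D\,6^{-D^N}.
\]
We claim that every pair at distance at least $r$ has loss greater than $\eta$ under $F^N$.

Suppose that $(\mu^{(0)},\nu^{(0)})$ is a counterexample. We construct pairs $(\mu^{(i)},\nu^{(i)})$, $0\le i\le N$, at distances $p_i\ge r$, such that
\begin{equation}
L_{F^{N-i}}(\mu^{(i)},\nu^{(i)})\le\eta\prod_{j=1}^{i}6^{D^{N-j}},
\qquad p_{i+1}\ge p_i+\tfrac12c_0p_i^D\quad(i<N).
\label{induct}
\end{equation}
Since $\sum_{0\le j<N}D^j\le D^N$, the bound on the loss never exceeds $c_0r^D/4$. Given the $i$th pair with $i<N$, use
\[
L_{F^{N-i}}(\mu^{(i)},\nu^{(i)})=L_F(\mu^{(i)},\nu^{(i)})+L_{F^{N-i-1}}(F\mu^{(i)},F\nu^{(i)}).
\]
Both terms are non-negative, so the first is at most $c_0p_i^D/4$. The pair $(F\mu^{(i)},F\nu^{(i)})$ thus has distance at least $p_i-c_0p_i^D/4$. By Lemma~\ref{reserve}, its reserve is at least $3c_0p_i^D/4$. Applying Lemma~\ref{stretch} to it, with $H=F^{N-i-1}$ and $\Delta=D^{N-i-1}$, gives the next pair and proves \eqref{induct}.

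By \eqref{induct}, for each $l\ge0$ with $2^lr\le1$, the interval $[2^lr,2^{l+1}r)$ contains at most $3c_0^{-1}(2^lr)^{1-D}$ of the numbers $p_i$. All of them lie in $[r,1]$. Summing over $l$ gives $N+1\le6c_0^{-1}r^{1-D}\le N$. This contradiction proves the claim.

Distances do not increase under $F$, and the total loss of a pair is at most one. So every pair is at distance less than $r$ after $n(r)=N\lceil1/\eta\rceil$ iterations. We have $\ln\ln n(r)\le C_1r^{1-D}$ with $C_1=C_1(D,\alpha)$. Given $n\ge 3$, take $r=(C_1/\ln\ln n)^{1/(D-1)}$. If $r\le1$, then $n\ge n(r)$ and the distance is less than $r$. If $r>1$, the same bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
(a) By \eqref{basic}, Theorem~\ref{th2} applies to $F=\Phi^k$. The sets $\Phi^n(\PE)$ decrease and lie in $F^{[n/k]}(\PE)$. Their diameters are therefore bounded by the right side of \eqref{main}, for a suitable $C$. By completeness, all sequences $(\mu_n)$ converge to one limit $\pi$. It is invariant because $\Phi$ is continuous, and it is the only invariant measure. Since $\pi\in\Phi^n(\PE)$, the bound \eqref{main} follows.

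(b) Now $F=\Phi^k$ is $(1+\varepsilon)$-Lipschitz. Fix $\gamma\in\PE$ and let $\tilde F\xi=(F\xi+\varepsilon\gamma)/(1+\varepsilon)$. Then $\tilde F$ satisfies the assumptions of Theorem~\ref{th2}, and $\rho(F\xi,\tilde F\xi)\le\varepsilon$ for all $\xi$. As $\tilde F$ is nonexpansive, induction gives $\rho(F^j\xi,\tilde F^j\xi)\le j\varepsilon$. So for $j\ge3$ the $\rho$-diameter of $F^j(\PE)$ is at most
\[
C(D,\alpha)(\ln\ln j)^{-1/(D-1)}+2j\varepsilon.
\]
Take $j=\lceil3\varepsilon^{-1/2}\rceil$, and note that $\mu_n,\nu_n\in F^j(\PE)$ for $n\ge kj$.
\end{proof}

Neither the polynomial assumption nor the inequality $\lambda_k\le\beta_k$ can be dropped from part (a). Following \cite{but}, take two states and let both rows of $P_\mu$ be $(f(u),1-f(u))$, where $u=\mu(\{1\})$. Then $\beta_k=1$, and $\lambda_k$ is the Lipschitz constant of the $k$th iterate of $f$.
\begin{itemize}
\item Let $f:[0,1]\to[1/4,3/4]$ be $C^\infty$, with $0\le f'\le1$ and $f(u)=u$ on $[1/3,2/3]$. Then $\alpha_k\ge1/2$ and $\lambda_k=\beta_k$, but there is a continuum of invariant measures.
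\item Let $f(u)=(1+\varepsilon)u-u^2/2$ with $0<\varepsilon\le1/4$. Then $\alpha_k\ge1/4$ and $\lambda_k=(1+\varepsilon)^k$, and both $u=0$ and $u=2\varepsilon$ are invariant.
\end{itemize}

\section{An example with doubly logarithmic convergence}
\label{S:3}
The double logarithm is necessary in both parts of Theorem~\ref{th1}. This remains so if $\lambda_1$ is required to be small, and, in part (a), if the assumptions hold for all $k$ at once.

\begin{theorem}
\label{th3}
Let $d\ge5$ and $0<b\le1$. There are $c>0$ and $n_0$, depending only on $d$, such that for each $n\ge n_0$ there exist two chains as follows. Each has $O(\ln\ln n)$ states, degree at most $d$, strictly positive transition probabilities, and
\[
\alpha_k\ge\frac{b}{8d},\qquad\beta_k=1-(1-b)^k\qquad\text{for all }k\ge1.
\]

\textup{(a)} The first chain has $\lambda_k\le\beta_k$ for all $k$. For its invariant measure $\pi$, some initial law $\mu$ and some set $A$,
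\[
\mu_j(A)-\pi(A)\ge \frac{c}{(\ln\ln n)^{4/(d-4)}},\qquad 0\le j\le n.
\]

\textup{(b)} The second chain has $\lambda_1\le\beta_1+1/n$. It has two invariant measures at distance at least $c(\ln\ln n)^{-4/(d-4)}$.
\end{theorem}

We use two paths of states joined to a reservoir. An excess of mass on a path leaks out only at its end, and the relative excess is roughly cubed from each state to the next. A second mechanism provides the Markov--Dobrushin condition. It is inactive when an excess on one path is balanced by a deficit on the other. Repeated powering is a standard source of doubly exponentially small quantities (see, for example, \cite{dcosta}), and the link between monotonicity and $L^1$-nonexpansiveness is classical \cite{ct}.

\begin{proof}
\emph{Construction.} Let $m$ be the least integer with $4^{2^m}\ge n$. We take $n_0$ large, so $m$ is large in terms of $d$. Define
\[
p=(640m^4)^{-1/(d-4)},\qquad h=p^{d-1}=\frac{p^3}{640m^4},\qquad
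\pi_0=\frac p4,\qquad \pi_1=\dots=\pi_m=\frac p{4m}.
\]
Note that $p/32\ge c(\ln\ln n)^{-4/(d-4)}$ for some $c=c(d)>0$.

The states are a reservoir $o$ and the pairs $(i,\pm)$, $0\le i\le m$. A measure $\mu$ is described by its masses $y_z$, $z\ne o$. They form two vectors $y^\pm\in[0,1]^{m+1}$, and $s$ denotes their total mass. Let $\pi$ be the probability measure with $y_i^\pm=\pi_i$. For this measure $s=p$.

For $y\in[0,1]^{m+1}$ and $0\le i\le m$, put $t_i=y_i/\pi_i-1$ and
\[
J_i=h\big((i+2)t_i^3-t_{i+1}\big),\qquad \Gamma_i(y)=y_i+J_{i-1}-J_i,
\]
with $t_{m+1}=0$ and $J_{-1}=0$. Thus $J_i$ is the flow from $i$ to $i+1$, and $J_m$ is the flow to the reservoir. Let
\[
w(s)=1-\frac{s^{d-3}(s-p)^2}{2d}.
\]
Define signed measures $G\mu$ and $R\mu$ outside $o$ by
\[
(G\mu)_{(i,\pm)}=\Gamma_i(y^\pm),\qquad (R\mu)_z=w(s)y_z+h(p-s),
\]
and choose their masses at $o$ to make each total equal to one. Finally, set
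\begin{equation}
F=\tfrac12(G+R),\qquad P_\mu(x,\cdot)=(1-b)\delta_x+bF\mu.
\label{kernel}
\end{equation}
All entries are polynomials in $\mu$ of degree at most $d$.

\smallskip
\emph{The map $F$ is nonexpansive.} For each of $G$ and $R$, and at each $\mu$, we find probability vectors $\zeta_x$, $x\in E$, such that the derivative in the direction $\delta_z-\delta_o$ is $\zeta_z-\zeta_o$. The derivative then acts on vectors with zero sum as a stochastic matrix does. Integration along a segment gives nonexpansiveness.

The off-diagonal partial derivatives of $\Gamma$ are non-negative. On the cube $|t_i|\le1/\pi_i$, and $\pi_i\ge p/(4m)$. Hence
\[
\frac{\partial\Gamma_i}{\partial y_i}\ge1-\frac h{\pi_i}\big(1+3(i+2)t_i^2\big)\ge1-\frac{h(3m+7)}{\pi_i^3}\ge1-\frac{3m+7}{10m}\ge0.
\]
So $\Gamma$ preserves the coordinatewise order on the cube. Also $\sum_j\partial\Gamma_j/\partial y_i=1-\partial J_m/\partial y_i\le1$. This gives the required form for $G$, with $\zeta_o=\delta_o$.

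For $R$, put $\omega_z=h-w'(s)y_z$ for $z\ne o$. If $s\ge p$, then $w'(s)\le0$. If $s<p$, then $w'(s)\le p^{d-2}/d$ and $y_z\le p$. In both cases $\omega_z\ge0$. On $[0,1]$ we have $1/2\le w\le1$ and $|w'|\le1/2$, so
\[
\sum_{z\ne o}\omega_z=(2m+2)h-sw'(s)\le1.
\]
Let $\zeta_o$ have the masses $\omega_z$ outside $o$, and the remaining mass at $o$. With $\zeta_z=w(s)\delta_z+(1-w(s))\delta_o$, the derivative of $R$ has the required form.

\smallskip
\emph{Positivity and the constants.} At $y=0$ we have $J_i=-(i+1)h$ for $i<m$, and $J_m=-(m+2)h$. By monotonicity, $\Gamma_i\ge h$ for $i<m$ and $\Gamma_m\ge2h$ on the whole cube. Since $(R\mu)_z\ge-h(1-p)$,
\begin{equation}
(F\mu)_z\ge hp/2\quad(z\ne o),\qquad (F\mu)_{(m,\pm)}\ge h/2.
\label{pos1}
\end{equation}
The mass of $G\mu$ outside $o$ is $s-J_m(y^+)-J_m(y^-)\le1+(2m+4)h$. The function $sw(s)$ is non-decreasing on $[0,1]$, so the mass of $R\mu$ outside $o$ is at most $w(1)+(2m+2)h$. Therefore, for large $m$,
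\begin{equation}
(F\mu)_o\ge\frac{(1-p)^2}{4d}-(2m+3)h\ge\frac1{6d}.
\label{pos2}
\end{equation}
Thus \eqref{kernel} is a strictly positive stochastic matrix, and $\alpha_k\ge b/(6d)$ for all $k$. The map $\Phi=(1-b)\,\mathrm{id}+bF$ is nonexpansive, and
\[
Q^{(k)}_\mu(x,\cdot)=(1-b)^k\delta_x+\sum_{j=0}^{k-1}b(1-b)^{k-1-j}F\Phi^j\mu.
\]
It follows that $\beta_k=1-(1-b)^k$ and $\lambda_k\le\beta_k$. Both $G$ and $R$ fix $\pi$, so $\pi$ is the invariant measure of Theorem~\ref{th1}.

\smallskip
\emph{A slow trajectory.} Define $\tau_0=1/4$ and $\tau_{i+1}=(i+2)\tau_i^3$. Since $i+2\le4^{2^i}$, induction gives $\tau_{i+1}\le\tau_i^2$ and $\tau_i\le4^{-2^i}$. Let $y^*_i=\pi_i(1+\tau_i)$. At $y^*$ all flows vanish except $J_m=h\tau_{m+1}$, so $\Gamma(y^*)\le y^*$.

Start from the law $\mu$ with $y_i^\pm=\pi_i(1\pm\tau_i)$. When $s=p$, the map $R$ is the identity, and $\Phi$ acts on each path by $(1-b/2)\,\mathrm{id}+(b/2)\Gamma$. This map preserves order and fixes $(\pi_i)$, and the flows are odd functions of $t$. By induction, at all times
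\[
\pi_i\le y_i^+\le y_i^*,\qquad y_i^-=2\pi_i-y_i^+,\qquad s=p.
\]
Let $A$ be the set of all states $(i,+)$. Its initial excess over $\pi(A)$ is at least $\pi_0\tau_0=p/16$. In one step it loses mass $(b/2)J_m(y^+)\le h\tau_{m+1}/2$. For $j\le n\le4^{2^m}$, using $h\le p$, we obtain
\[
\mu_j(A)-\pi(A)\ge\frac p{16}-\frac p2\,4^{2^m}4^{-2^{m+1}}\ge\frac p{32}.
\]
This proves (a).

\smallskip
\emph{Two invariant measures.} Let $\varepsilon=\tau_{m+1}/\tau_m\le\tau_m\le1/n$. In \eqref{kernel}, replace $F\mu$ by
\[
F\mu+\frac{h\varepsilon}2\sum_{\pm}t_m^\pm\,\big(\delta_{(m,\pm)}-\delta_o\big),\qquad t_m^\pm=\frac{y_m^\pm}{\pi_m}-1.
\]
The added term has Lipschitz constant at most $h\varepsilon/\pi_m\le\varepsilon$. It lowers the mass of $(m,\pm)$ by at most $h\varepsilon/2$, and that of $o$ by at most $\varepsilon$. By \eqref{pos1} and \eqref{pos2}, for $n\ge24d$ the new kernel is strictly positive and has $\alpha_k\ge b/(8d)$. The constants $\beta_k$ are unchanged, and $\lambda_1\le b(1+\varepsilon)\le\beta_1+1/n$.

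The measure $\pi$ is still invariant. At the initial law $\mu$ used above, the added term cancels the flows $\pm h\tau_{m+1}/2$ to the reservoir exactly. So $\mu$ is invariant as well, and $\rho(\mu,\pi)\ge p/16$.
\end{proof}

For $k=1$, degree $d\ge5$ and $\alpha\le1/(8d)$, the best exponent of $\ln\ln n$ in \eqref{main} therefore lies between $1/d$ and $4/(d-4)$. We do not determine it exactly, nor its dependence on $k$.

The chain in Theorem~\ref{th3} depends on $n$. The theorem thus limits estimates that are uniform in the state space, as those of \cite{but,sh22,hsu} are. The construction also excludes a universal power rate with a constant depending on the chain. Indeed, fix $m$ and let $\tau_0\le1/4$ vary, so that $\tau_{m+1}=C_m\tau_0^{3^{m+1}}$. Taking $\tau_0$ to be a small multiple of $j^{-1/(3^{m+1}-1)}$ in the argument above gives, for this one chain and some $c'>0$,
\[
\sup_\mu\|\mu_j-\pi\|_{TV}\ge c'j^{-1/(3^{m+1}-1)},\qquad j\ge1.
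\]

\section{The sharp rate for a class of affine kernels}
\label{S:4}
For affine kernels with $\lambda_1\le\beta_1$, the rate is a power of $n$. The exponent is governed by the number of steps needed for the Markov--Dobrushin condition.

\begin{theorem}
\label{th4}
Let the chain have degree at most one, with $\lambda_1\le\beta_1$ and $\alpha_k>0$. Put $q=2^k-1$. Then there is exactly one invariant measure $\pi$, and
\[
\|\mu_n-\pi\|_{TV}\le2\big(1+q\alpha_k[n/k]\big)^{-1/q},\qquad \mu\in\PE,\quad n\ge0.
\]
For every $k\ge1$ there is such a chain on $k+1$ states with $\sup_\mu\|\mu_n-\pi\|_{TV}\ge n^{-1/q}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
By \eqref{basic}, $\Phi$ is nonexpansive, so Theorem~\ref{th1}(a) provides $\pi$. Here $K(x,y;\cdot)=P_{\delta_y}(x,\cdot)$ is non-negative, and $\Phi\xi=\iint K(x,y;\cdot)\,\xi(dx)\xi(dy)$. Hence $\xi\ge p\xi'$ implies $\Phi^j\xi\ge p^{2^j}\Phi^j\xi'$ for $\xi,\xi'\in\PE$ and $p\ge0$.

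The derivative $T_\xi$ of this quadratic map at $\xi$ is linear in $\xi$. For $\xi,\mu',\nu'\in\PE$,
\[
T_\xi(\mu'-\nu')=\lim_{t\downarrow0}t^{-1}\big(\Phi((1-t)\xi+t\mu')-\Phi((1-t)\xi+t\nu')\big).
\]
So $T_\xi$ maps signed measures of zero mass to such measures and does not increase their norm.

Take $\mu,\nu$ at distance $p>0$ and decompose them as in \eqref{split}. Put $v=\mu'-\nu'$ and fix a set $B$. The multilinear form
\[
U(\zeta_0,\dots,\zeta_{k-1})=\prod_{j=0}^{k-1}\zeta_j(E)-(T_{\zeta_{k-1}}\cdots T_{\zeta_0}v)(B)
\]
is non-negative on non-negative measures, and hence is non-decreasing in each argument there. Let $\xi'_t=\nu'+tv$ and $\xi_t=(1-p)\gamma+p\xi'_t$. By the chain rule,
\begin{align*}
p-\big(\Phi^k\mu(B)-\Phi^k\nu(B)\big)&=p\int_0^1U(\xi_t,\Phi\xi_t,\dots,\Phi^{k-1}\xi_t)\,dt\\
&\ge p^{2^k}\int_0^1U(\xi'_t,\Phi\xi'_t,\dots,\Phi^{k-1}\xi'_t)\,dt\\
&=p^{2^k}\big(1-\Phi^k\mu'(B)+\Phi^k\nu'(B)\big)\ \ge\ \alpha_kp^{2^k}.
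\end{align*}
So after $k$ steps the distance is at most $p(1-\alpha_kp^q)$. Unless it becomes zero, the quantity $p^{-q}$ grows by at least $q\alpha_k$. Iterating with $\nu=\pi$ gives the upper bound.

For the example, let $E=\{1,\dots,k+1\}$ and
\[
K(x,y;\cdot)=
\begin{cases}
\frac12\delta_1+\frac12\delta_{\min(x,y)+1},& x,y\le k,\\
\frac12\delta_1+\frac12\delta_{k+1},& \text{exactly one of $x,y$ equals }k+1,\\
\delta_{k+1},& x=y=k+1.
\end{cases}
\]
When either argument is fixed, these measures share an atom of mass $1/2$. Thus $\lambda_1\le1/2\le\beta_1$. If $x,y\ge i$ with $i\le k$, then the next state is at least $i+1$ with probability at least $1/2$. By induction, $Q_\mu^{(j)}(x,\{j+1,\dots,k+1\})\ge2^{1-2^j}$ for $j\le k$ and all $x,\mu$. Hence $\alpha_k>0$, and $\pi=\delta_{k+1}$.

The masses $Y_i(n)=\mu_n(\{i,\dots,k\})$ satisfy
\[
Y_1(n+1)=Y_1(n)-\tfrac12Y_k(n)^2,\qquad Y_{i+1}(n+1)\le\tfrac12Y_i(n)^2\quad(1\le i<k).
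\]
Start from $p\delta_1+(1-p)\delta_{k+1}$. Then $Y_i\le p^{2^{i-1}}$ at all times, so $Y_1(n)\ge p-np^{2^k}/2$. With $p=n^{-1/q}$, we get $\|\mu_n-\pi\|_{TV}=2Y_1(n)\ge n^{-1/q}$.
\end{proof}

For $k\ge2$ this example converges more slowly than $1/n$. Consequently there is no $j$ for which it satisfies $\lambda_j\le\alpha_j$ with $\alpha_j>0$, or $\lambda_j<\beta_j$. Theorem~\ref{th1}(a) thus goes beyond the criteria of \cite{but,sh22,hsu} already for affine chains on three states. For affine chains that satisfy $\lambda_k\le\beta_k$ and $\alpha_k>0$ but have $\lambda_1>\beta_1$, the estimate \eqref{main} holds, and we do not know the best rate.

\section{Law of large numbers}
\label{S:5}
A weak law of large numbers for finite chains with $\lambda_k\le\alpha_k$ is given in \cite{sh22}. The usual variance argument extends it to the threshold, and the example of Section~\ref{S:3} limits its speed.

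\begin{theorem}
\label{th5}
Under the assumptions of Theorem~\ref{th1}(a), let $g:E\to[-1,1]$ be measurable, and put $S_n=\sum_{j=0}^{n-1}g(X_j^\mu)$. Then $S_n/n\to\pi(g)=\int g\,d\pi$ almost surely, and
\[
\mathbb E\,|S_n/n-\pi(g)|\le C(d,k,\alpha)\,(\ln\ln n)^{-1/(D-1)},\qquad n\ge3.
\]
For the chain, the time $n$, the initial law and the set $A$ of Theorem~\ref{th3}(a), the left side with $g=\mathbf 1_A$ is at least $c(\ln\ln n)^{-4/(d-4)}$.
\end{theorem}

\begin{proof}
For fixed $\mu$, the process is an inhomogeneous Markov chain. By \eqref{alpha}, each block of $k$ steps contracts the oscillation of a function by the factor $1-\alpha$. Hence
\[
|\mathrm{cov}(g(X_i^\mu),g(X_j^\mu))|\le2(1-\alpha)^{[|j-i|/k]},\qquad
\mathrm{Var}(S_n/n)\le\frac{4k}{\alpha n}.
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, $(S_n-\mathbb ES_n)/n\to0$ almost surely along the squares. Since $g$ is bounded, this holds along all $n$. Moreover,
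\[
|\mathbb ES_n/n-\pi(g)|\le\frac1n\sum_{j=0}^{n-1}\|\mu_j-\pi\|_{TV}.
\]
Bound the terms with $j<3\sqrt n$ by $2$, and the others by \eqref{main}. Together with the variance estimate, this proves the convergence and the upper bound. For the lower bound,
\[
\mathbb E\,|S_n/n-\pi(A)|\ge\frac1n\sum_{j=0}^{n-1}\big(\mu_j(A)-\pi(A)\big),
\]
and Theorem~\ref{th3}(a) applies to each term.
\end{proof}

\begin{thebibliography}{99}
\bibitem{but} O.\,A. Butkovsky, On ergodic properties of nonlinear Markov chains and stochastic McKean--Vlasov equations, \emph{Theory Probab. Appl.} 58 (2014), 661--674.

\bibitem{ct} M.\,G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, \emph{Proc. Amer. Math. Soc.} 78 (1980), 385--390.

\bibitem{dcosta} J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine and J. Worrell, Bounding the escape time of a linear dynamical system over a compact semialgebraic set, arXiv:2207.01550 (2022).

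\bibitem{ft} D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, \emph{SIAM J. Math. Data Sci.} 2 (2020), 740--769.

\bibitem{hsu} S.-P. Hsu, Cross-Sarymsakov conditions for ergodicity of nonlinear Markov chains, arXiv:2612.09423 (2026).

\bibitem{lins23} B. Lins, A unified approach to nonlinear Perron--Frobenius theory, \emph{Linear Algebra Appl.} 675 (2023), 48--89.

\bibitem{lins24} B. Lins, Real analytic nonexpansive maps on polyhedral normed spaces, arXiv:2407.16671 (2024).

\bibitem{sab} M. Saburov, Ergodicity of nonlinear Markov operators on the finite dimensional space, \emph{Nonlinear Anal.} 143 (2016), 105--119.

\bibitem{sh21} A.\,A. Shchegolev, On rate of convergence estimates for homogeneous discrete-time nonlinear Markov chains, arXiv:2105.09677 (2021).

\bibitem{sh22} A.\,A. Shchegolev, A new rate of convergence estimate for homogeneous discrete-time nonlinear Markov chains, \emph{Random Oper. Stoch. Equ.} 30 (2022), 205--213; arXiv:2110.10306.
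\end{thebibliography}

\end{document}
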